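\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{On the Price of Separating Estimation from Control in Distributed Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

\begin{abstract}
The optimal output-feedback controller for two linear systems with nested information is given by coupled Riccati equations. We determine the worst-case price of removing this coupling. A separated design consists of a linear time-invariant estimator, chosen without knowing the cost, and a linear time-invariant regulator, chosen knowing the noise covariance only up to a factor $\kappa$. Let the plant have at most $n$ states, inputs and outputs. For fixed $\kappa,\rho>1$, we show that the number of signals the estimator must pass to the regulator, in order to stay within a factor $\rho$ of the optimum for every positive definite cost, is $\Theta(n^{2D+1})$ for the worst plant. The integer $D$ is explicit, and it grows like $\sqrt\kappa$ for fixed $\rho$. With $o(n^3)$ signals, separated designs have asymptotically no better guarantee than the controller that ignores the true covariance. For $\kappa\ge\rho n^2$, exponentially many signals are necessary.
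\end{abstract}

\section{INTRODUCTION}
In centralized LQG control, the Kalman filter is designed from the noise statistics and the feedback gain from the cost. The filter passes $n$ signals to the gain, and the combination is optimal for every cost and every covariance \cite{wit}.

Under partially nested information the optimal controller is still linear \cite{hochu}, and uncoupled Riccati equations suffice in some cases, such as state feedback over posets \cite{shah} and dynamically decoupled agents \cite{kashyap}. For two interconnected systems with output feedback, Gattami and Khorsand \cite{gk} derived a controller with two estimators, and observed that one estimator gain and one feedback gain are tied together by a pair of coupled Riccati equations. Lessard and Lall \cite{ll} solved the continuous-time problem and reduced the coupling to linear equations. The same coupling appears on a finite horizon \cite{ln} and for longer chains \cite{tp}, and the estimators found for multitrees in \cite{nl} also depend on the feedback gains.

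These results concern the exact optimum in a particular realization. They leave open whether other gains, or a larger bank of estimators, could restore separation at a modest loss. We know of no earlier lower bound that excludes this, even for a loss of one percent.

In this paper, we determine the worst-case order of the number of signals that a linear time-invariant separated design needs, for every fixed loss factor and every fixed range of covariances. For example, if the covariance is known within a factor $100$, then coming within a factor $2$ of the optimum takes $\Theta(n^{9})$ signals, and coming within $10\%$ takes $\Theta(n^{19})$. The lower bound holds for two shift registers with independent noises and an additive cost. The matching upper bound holds for chains of any length.

The main step is a plant in which an input weight of the first controller is \emph{added} to a measurement covariance of the second. We combine it with several known tools. Splitting a tridiagonal quadratic form between two parties is used in \cite{as} to bound rounds of communication. Encoding a product of unitary matrices in a linear system is used in \cite{hhl}, and approximate rank is a standard measure in communication complexity \cite{bdw}. Bounds on the bits or qubits needed for distributed least squares are given in \cite{vww,ms}. Our upper bound applies Chebyshev iteration \cite{gv} to the Youla parameter, and its first case is the Kantorovich inequality \cite{kant}.

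\subsection*{Notation}
The Euclidean norm is $|\cdot|$, the first unit vector is $e_1$, and $\delta_{ij}$ is the Kronecker symbol. Stacked column vectors are written $(x,u)$. The forward shift is $z$, and $\mathcal H_2$ is the real Hilbert space of causal transfer matrices with square summable impulse response.

\section{Problem Statement}
As in \cite{gk}, the plant is
\begin{align*}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),
\end{align*}
where $A,B,C$ are block lower triangular with $N$ diagonal blocks. Each $(A_{ii},B_{ii})$ is stabilizable and each $(C_{ii},A_{ii})$ is detectable. The \emph{size} of the plant is the largest of the dimensions of $x$, $u$ and $y$. The noise $(w,v)$ is white and Gaussian, with mean zero and covariance $\Sigma\succ0$. The cost is
\[
J=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\begin{bmatrix}x(t)\\u(t)\end{bmatrix}^T\Gamma\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad\Gamma\succ0 .
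\]
A finite-dimensional linear time-invariant controller
\[
u(t)=\sum_{\tau\ge1}\mathcal K_\tau\,y(t-\tau)
\]
is \emph{admissible} if it is internally stabilizing and all $\mathcal K_\tau$ are block lower triangular. The infimum of $J$ over admissible controllers is $J^*(\Gamma,\Sigma)$.

Fix a plant, a nominal covariance $\Sigma_0\succ0$ and a number $\kappa>1$. A \emph{separated design of width $d$} consists of two rules.
\begin{itemize}
\item The first assigns to each $\Sigma$ with $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$ an \emph{estimator}
\[
\eta(t+1)=F\eta(t)+Gy(t)+Hs(t),\qquad \xi(t)=E\eta(t)\in\R^d .
\]
\item The second assigns to each $\Gamma\succ0$ a \emph{regulator}, which is a causal finite-dimensional linear time-invariant system with input $\xi$ and output $(u,s)$.
\end{itemize}
The design has \emph{ratio} $\rho$ if, for all such $\Gamma$ and $\Sigma$, the interconnection is admissible and satisfies $J\le\rho J^*(\Gamma,\Sigma)$.

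Both rules may use $A,B,C,\Sigma_0,\kappa$, and neither has to be continuous or computable. The orders of the two systems and the dimension of the return signal $s$ are unrestricted. When the regulator reads the estimator state directly ($E=I$), the width is the number of estimator states.

For $N=1$, the classical design has width $\dim x$ and ratio $1$. For $N=2$, with $C_1$ the first block row of $C$, the controller of \cite{gk} has the form
\begin{equation}\label{gk}
\begin{aligned}
\eta_1(t+1)&=(A-K_1C_1)\eta_1(t)+B\hat u(t)+K_1y_1(t), &\qquad \hat u&=-L\eta_1,\\
\eta_2(t+1)&=(A-KC)\eta_2(t)+Bu(t)+Ky(t), & u&=\hat u-\big(0,L_2(\eta_2-\eta_1)\big).
\end{aligned}
\end{equation}
Any way of computing $K,K_1$ without $\Gamma$ and $L,L_2$ without $\Sigma$ turns (\ref{gk}) into a separated design of width $2\dim x$, with $s=(\hat u,u)$.

Let $d(n,\kappa,\rho)$ be the least $d$ such that every plant with $N=2$ and size at most $n$ has, for every $\Sigma_0$, a separated design of ratio $\rho$ and width at most $d$. It is infinite if there is no such $d$. Our objective is to determine this number.

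\section{Separation for Two Interconnected Systems}

\subsection{\textbf{Main Result}}
Put
\[
\alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad \cosh\alpha=\frac{\kappa+1}{\kappa-1},\qquad \sinh\alpha=\frac{2\sqrt\kappa}{\kappa-1}.
\]

\begin{theorem}\label{main}
Let $\kappa>1$ and $\rho\ge1$, and let $D\ge0$ be an integer.
\begin{itemize}
\item[(i)] For every power of two $q\ge2$, there are a plant with $N=2$ and size $(4D+2)q+4$, and a matrix $\Sigma_0$, such that every separated design of ratio $\rho$ has width at least
\[
\big(1-(\rho-1)\sinh^2(D\alpha)\big)\,q^{2D+1}.
\]
\item[(ii)] If $(\rho-1)\sinh^2((D+1)\alpha)\ge1$, then every plant of size at most $n$, with any $N$ and any $\Sigma_0$, has a separated design of ratio $\rho$ and width at most $n(2n)^{2D}$.
\end{itemize}
Consequently, for fixed $\kappa,\rho>1$ and $n\to\infty$,
\begin{equation}\label{order}
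d(n,\kappa,\rho)=\Theta\big(n^{2D+1}\big),\qquad
D=\left\lceil\frac1\alpha\operatorname{arsinh}\frac1{\sqrt{\rho-1}}\right\rceil-1,
\end{equation}
with constants that depend on $\kappa$ and $\rho$.
\end{theorem}

Parts (i) and (ii) are proved in the following subsections. To deduce (\ref{order}), note that its $D$ satisfies the hypothesis of (ii) and makes the coefficient in (i) positive. For large $n$, the largest $q$ with $(4D+2)q+4\le n$ exceeds $(n-4)/(8D+4)$.

Thus the exponent takes the values $1,3,5,\dots$, and it rises each time $\rho$ falls below one of the thresholds $\coth^2\alpha,\ \coth^22\alpha,\dots$.

\begin{corollary}\label{cor1}
Let $\kappa>1$ and $\rho\ge1$.
\begin{itemize}
\item[(a)] If $\rho<(\kappa+1)^2/(4\kappa)$, then $d(n,\kappa,\rho)=\Omega(n^3)$. The ratio $(\kappa+1)^2/(4\kappa)$ is achieved by always using the controller that is optimal for $(\Gamma,\Sigma_0)$.
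\item[(b)] If $n$ is a multiple of $8$ and $\kappa\ge\rho n^2$, then $d(n,\kappa,\rho)\ge2^{n/4-2}$.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.}
Since $\coth^2\alpha=(\kappa+1)^2/(4\kappa)$, the first claim of (a) is (i) with $D=1$. The second is (ii) with $D=0$, where the controller constructed below is the optimal one for $(\Gamma,\Sigma_0)$.

For (b), take $q=2$ and $D=n/8-1$. From $\alpha\le2/(\sqrt\kappa-1)$ we get $D\alpha\le1/(4\sqrt\rho)$. Hence $(\rho-1)\sinh^2(D\alpha)\le1/4$, and (i) gives width at least $4^D$. \hfill$\square$

\subsection{\textbf{Lower Bound Derivation}}
We use only one property of a separated design. Let $\mathsf L(\Gamma)$ be the direct feedthrough of the regulator from $\xi$ to $u$, and let $\mathsf G(\Sigma)=EG$. From zero initial states, an impulse $y(0)$ gives $\xi(0)=0$, $s(0)=0$ and $\xi(1)=\mathsf G(\Sigma)y(0)$. Therefore
\begin{equation}\label{factor}
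\mathcal K_1=\mathsf L(\Gamma)\,\mathsf G(\Sigma),\qquad\text{where $\mathsf L(\Gamma)$ has $d$ columns.}
\end{equation}

\subsubsection{Construction of the Plant}
For positive definite matrices $\bar R$ and $\bar V$ of orders $m+1$ and $m$, define
\begin{equation}\label{static}
f(k)=\begin{bmatrix}1\\k\end{bmatrix}^T\bar R\begin{bmatrix}1\\k\end{bmatrix}+k^T\bar Vk,\qquad k\in\R^m .
\end{equation}
The following plant forces a block of $\mathcal K_1$ to minimize $f$ approximately, with $\bar R$ located in the cost and $\bar V$ in the covariance.

\begin{lemma}\label{plant}
Let $\delta>0$ and $\bar V_0\succ0$. Consider finitely many matrices $\bar R\succ0$ and finitely many matrices $\bar V$ with $\bar V_0\preceq\bar V\preceq\kappa\bar V_0$. There are a plant with $N=2$ and size $2m+4$, a matrix $\Sigma_0\succ0$, costs $\Gamma(\bar R)\succ0$ and covariances $\Sigma_0\preceq\Sigma(\bar V)\preceq\kappa\Sigma_0$ such that, for every pair $(\bar R,\bar V)$:
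\begin{itemize}
\item[(a)] $J^*\le(1+\delta)\min f$;
\item[(b)] every admissible controller satisfies $f(k)\le(1+\delta)J$, where $k^T$ is the block of $\mathcal K_1$ from $y_2$ to $u_2$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
Let $0<\epsilon\le1/2$. Each subsystem is a shift register with $m+2$ scalar states, and $y_1$ and $u_2$ are scalar. Omitting the additive noise in each equation, the plant is
\begin{align*}
x_{1,m+1}(t+1)&=0, & x_{1,i}(t+1)&=x_{1,i+1}(t), && 0\le i\le m,\\
x_{2,0}(t+1)&=x_{1,0}(t)+u_2(t), & x_{2,i+1}(t+1)&=x_{2,i}(t)+\epsilon^iu_{1,i}(t), && 0\le i\le m,\\
y_1(t)&=x_{1,0}(t), & y_{2,i}(t)&=\epsilon^ix_{1,i+1}(t), && 1\le i\le m .
\end{align*}
The matrices are block lower triangular, $A$ is nilpotent, and $u$ does not affect $y$.

Let $\Gamma^\circ(\bar R)$ be the matrix of the quadratic form
\[
\epsilon^{-2m-2}x_{2,m+1}^2+u_1^T\bar Ru_1 .
\]
Let $\Sigma^\circ(\bar V)$ be the covariance under which $w_{1,m+1}$ has variance $1$, the vector $v_2$ is independent of it with covariance $\epsilon^{2m+2}\bar V$, and all other noises vanish. For $\sigma>0$, put
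\[
\Gamma(\bar R)=\Gamma^\circ(\bar R)+\sigma I,\qquad \Sigma(\bar V)=\Sigma^\circ(\bar V)+\sigma I,\qquad \Sigma_0=\Sigma(\bar V_0).
\]
Then $\Sigma_0\preceq\Sigma(\bar V)\preceq\kappa\Sigma_0$. Write $J^\circ$ for the cost at $\sigma=0$. For each admissible controller, $J\ge J^\circ$, and $J\to J^\circ$ as $\sigma\to0$.

An admissible controller can be written as
\[
u_1=\sum_{\tau\ge0}z^{-\tau-1}h^\tau y_1,\qquad
u_2=\sum_{\tau\ge0}z^{-\tau-1}\Big(\ell^\tau y_1+\sum_{i=1}^mk_i^\tau y_{2,i}\Big),
\]
where the superscript $\tau$ is an index, $h^\tau=(h^\tau_0,\dots,h^\tau_m)$, $k^\tau=(k^\tau_1,\dots,k^\tau_m)$ and $k^0=k$. We use the convention $k^\tau_0=0$.

At $\sigma=0$, the signal $\omega=x_{1,0}$ is white with unit variance, and
\[
y_1=\omega,\qquad y_{2,i}=\epsilon^iz^{i+1}\omega+v_{2,i},\qquad
z^{m+2}x_{2,m+1}=\omega+u_2+\sum_{i=0}^m\epsilon^iz^{i+1}u_{1,i}.
\]
The transfer function from $\omega$ to $z^{m+2}x_{2,m+1}$ is therefore
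\begin{equation}\label{tf}
1+\sum_{\tau\ge0}\ell^\tau z^{-\tau-1}+\sum_{\tau\ge0}\sum_{i=0}^m\epsilon^i(h_i^\tau+k_i^\tau)z^{i-\tau}.
\end{equation}
For $0\le i\le m$, the coefficient of $z^i$ in (\ref{tf}) is $\epsilon^i\beta_i$, where
\begin{equation}\label{beta}
\beta_i=\delta_{i0}+h_i^0+k_i^0+\sum_{\tau=1}^{m-i}\epsilon^\tau\big(h^\tau_{i+\tau}+k^\tau_{i+\tau}\big).
\end{equation}
These coefficients, the cost of $u_1$ and the effect of $v_2$ on $x_{2,m+1}$ together give
\begin{equation}\label{Jlow}
J\ge J^\circ\ge\epsilon^{-2}|\beta|^2+\sum_{\tau\ge0}\Big((h^\tau)^T\bar Rh^\tau+(k^\tau)^T\bar Vk^\tau\Big).
\end{equation}

Let $\lambda>0$ be a lower bound for the eigenvalues of all the matrices $\bar R$ and $\bar V$. By (\ref{Jlow}), we have $|\beta|\le\epsilon\sqrt J$ and $|h^\tau|,|k^\tau|\le\sqrt{J/\lambda}$. Then (\ref{beta}) gives
\[
|h^0+(1,k)|\le\epsilon\big(1+4/\sqrt\lambda\big)\sqrt J .
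\]
By the triangle inequality and the term $\tau=0$ of (\ref{Jlow}),
\[
\sqrt{f(k)}\le\Big(1+\epsilon\,\|\bar R\|^{1/2}\big(1+4/\sqrt\lambda\big)\Big)\sqrt J .
\]
Fix $\epsilon$ so small that this implies (b). The choice does not depend on $\sigma$.

For (a), let $k$ minimize $f$. Take $k^0=k$ and $h^0=-(1,k)$, and set all other coefficients to zero. This controller is admissible and makes (\ref{tf}) vanish, so $J^\circ=\min f>0$. There are finitely many pairs $(\bar R,\bar V)$, so (a) holds for all of them when $\sigma$ is small. \hfill$\square$

\subsubsection{Choice of Costs and Covariances}
Let $\mathcal P$ be the set of all Kronecker products of $\log_2q$ factors taken from
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
These $q^2$ real Pauli matrices are orthogonal, and $\tr(X^TY)=q\,\delta_{XY}$ for $X,Y\in\mathcal P$. We index the costs by $a=(X_0,\dots,X_D)\in\mathcal P^{D+1}$ and the covariances by $b=(Y_1,\dots,Y_D)\in\mathcal P^D$. Define
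\[
O_0=X_0,\qquad O_j=X_jY_jO_{j-1},\qquad \varphi(a,b)=O_De_1 .
\]

Take $m=(2D+1)q$, and partition $k=(p_0,r_1,p_1,\dots,r_D,p_D)$ into blocks in $\R^q$. For $p,r\in\R^q$, let
\[
\psi(p,r)=\frac{|p+r|^2+\kappa|p-r|^2}{2}=\frac{\sqrt\kappa}{\sinh\alpha}\Big(\cosh\alpha\,\big(|p|^2+|r|^2\big)-2p^Tr\Big).
\]
Given $M\ge1$, define $\bar R_a$ and $\bar V_b$ by
\begin{align*}
\begin{bmatrix}k_0\\k\end{bmatrix}^T\bar R_a\begin{bmatrix}k_0\\k\end{bmatrix}&=M\sum_{j=0}^D|p_j-X_jr_j|^2+\frac{k_0^2+|k|^2}{M}, & r_0&=k_0e_1,\\
k^T\bar V_bk&=\Psi(k)+\frac{|p_D|^2}{M}, & \Psi(k)&=\sum_{j=1}^D\psi(Y_jp_{j-1},r_j).
\end{align*}
Both matrices are positive definite. Since $\psi(p,r)$ lies between $|p|^2+|r|^2$ and $\kappa(|p|^2+|r|^2)$, we have $\bar V_0\preceq\bar V_b\preceq\kappa\bar V_0$ with $\bar V_0=\operatorname{diag}(I_{2Dq},M^{-1}I_q)$. Let $f_{ab}$ be the function (\ref{static}) for $(\bar R_a,\bar V_b)$. In it, $k_0=1$ and $r_0=e_1$.

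\begin{lemma}\label{path}
There is a constant $\gamma$, depending only on $\kappa$ and $D$, such that $f_{ab}(k)\le\rho'\min f_{ab}$ implies
\[
\big|\cosh(D\alpha)\,p_D-\varphi(a,b)\big|^2\le(\rho'-1)\sinh^2(D\alpha)+\frac{\gamma\rho'}{M}.
\]
\end{lemma}

\noindent\textbf{Proof.}
If $D=0$, then $f_{ab}(k)\ge M|p_0-\varphi|^2$ and $f_{ab}(\varphi)=3/M$, so $\gamma=3$ suffices. Let $D\ge1$.

Call $k$ \emph{consistent} if $p_j=X_jr_j$ for $0\le j\le D$. Through $c_j=O_j^Tp_j$, consistent vectors correspond to arbitrary sequences $c_0=e_1,c_1,\dots,c_D$. The value of $\psi$ is unchanged when the same orthogonal matrix is applied to both arguments, so for consistent $k$,
\[
\Psi(k)=\sum_{j=1}^D\psi(c_{j-1},c_j).
\]
For fixed $c_0$ and $c_D$, this convex function is minimized when $c_{j-1}+c_{j+1}=2\cosh\alpha\;c_j$ for $0<j<D$, that is, at
\[
c_j=\frac{\sinh((D-j)\alpha)\,c_0+\sinh(j\alpha)\,c_D}{\sinh(D\alpha)}.
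\]
The interior terms then cancel, and the minimum equals
\begin{align}
&\frac{\sqrt\kappa}{\sinh\alpha}\Big(c_0^T(\cosh\alpha\;c_0-c_1)+c_D^T(\cosh\alpha\;c_D-c_{D-1})\Big)\nonumber\\
&\qquad=\frac{\sqrt\kappa}{\sinh(D\alpha)}\Big(\cosh(D\alpha)\big(1+|c_D|^2\big)-2e_1^Tc_D\Big)\nonumber\\
&\qquad=\Psi_*\left(1+\frac{|\cosh(D\alpha)\,p_D-\varphi|^2}{\sinh^2(D\alpha)}\right),\qquad \Psi_*=\sqrt\kappa\tanh(D\alpha).\label{energy}
\end{align}
The value $\Psi_*$ is attained at $c_j=e_1\cosh((D-j)\alpha)/\cosh(D\alpha)$, where every block of $k$ has norm at most one. Hence
\begin{equation}\label{fmin}
\min f_{ab}\le\Psi_*+\frac{2D+3}{M}.
\end{equation}

Now let $k$ be arbitrary. Replace $p_j$ by $X_jr_j$ for $j<D$, and replace $r_D$ by $X_D^Tp_D$. The resulting vector $k'$ is consistent and has the same block $p_D$. Moreover, $|k-k'|^2=\sum_{j=0}^D|p_j-X_jr_j|^2$. The triangle and Cauchy--Schwarz inequalities give
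\[
\Psi(k')\le\Big(\sqrt{\Psi(k)}+\sqrt\kappa\,|k-k'|\Big)^2\le\Big(1+\frac\kappa M\Big)f_{ab}(k).
\]
The left side is at least (\ref{energy}). Together with (\ref{fmin}), this yields
\[
1+\frac{|\cosh(D\alpha)\,p_D-\varphi|^2}{\sinh^2(D\alpha)}\le\rho'\Big(1+\frac\kappa M\Big)\Big(1+\frac{2D+3}{M\Psi_*}\Big),
\]
and the claim follows because $M\ge1$. \hfill$\square$

\subsubsection{Counting the Signals}
We now prove Theorem \ref{main}(i). The matrices $X/\sqrt q$, $X\in\mathcal P$, form an orthonormal basis of $\R^{q\times q}$. For $X$ uniform on $\mathcal P$, it follows that $\E\,X_{ij}X_{i'j'}=\delta_{ii'}\delta_{jj'}/q$. Thus $\E\,XWX^T=(\tr W)I/q$ for every matrix $W$.

Let $a$ be uniform on $\mathcal P^{D+1}$. Averaging over $X_0,X_1,\dots,X_D$ in this order gives
\[
\E\,\varphi(a,b)\varphi(a,b')^T=\frac Iq\prod_{j=1}^D\frac{\tr(Y_j{Y_j'}^T)}{q}=\delta_{bb'}\frac Iq .
\]
So the $q^{2D+1}$ functions $a\mapsto\sqrt q\,\varphi_i(a,b)$, indexed by $b$ and by the coordinate $i$, are orthonormal.

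Apply Lemma \ref{plant} to the matrices $\bar R_a$ and $\bar V_b$. Consider a separated design of width $d$ and ratio $\rho$ for the resulting plant. Let $k(a,b)^T$ be the block of $\mathcal K_1$ from $y_2$ to $u_2$, and let $p_D(a,b)$ be the last block of $k(a,b)$. By Lemma \ref{plant},
\[
f_{ab}(k(a,b))\le\rho'\min f_{ab},\qquad\rho'=(1+\delta)^2\rho .
\]

The row of $\mathsf L(\Gamma(\bar R_a))$ that produces $u_2$ has $d$ entries. As functions of $a$, they span a space $\mathcal L$ of dimension at most $d$. By (\ref{factor}), every coordinate of $p_D(\cdot,b)$ belongs to $\mathcal L$, for every $b$. By Bessel's inequality, the squared norms of the projections of an orthonormal family onto $\mathcal L$ sum to at most $d$. Therefore
\[
\sum_b q\,\E\big|\cosh(D\alpha)\,p_D(a,b)-\varphi(a,b)\big|^2\ge q^{2D+1}-d .
\]
There are $q^{2D}$ values of $b$, so Lemma \ref{path} gives
\[
d\ge\Big(1-(\rho'-1)\sinh^2(D\alpha)-\frac{\gamma\rho'}{M}\Big)q^{2D+1}.
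\]
As $M\to\infty$ and $\delta\to0$, the right side tends to the bound in (i). Since $d$ is an integer, that bound itself holds for large enough $M$ and small enough $\delta$. \hfill$\square$

\subsection{Finding a Controller Polynomial in the Covariance}
For the upper bound, we approximate the optimal Youla parameter by a polynomial of degree $D$ in $\Sigma$.

\begin{lemma}\label{cheb}
There is a polynomial $\pi$ of degree less than $D$, depending only on $\kappa$ and $D$ and equal to zero if $D=0$, with the following property. Let $\mathcal S$ be a closed subspace of a real Hilbert space, with orthogonal projection $P$. Let $\Xi_0\perp\mathcal S$, and let $\Omega$ be self-adjoint with $I\preceq\Omega\preceq\kappa I$. Then $\mathcal J(\Xi)=\langle\Xi_0+\Xi,\Omega(\Xi_0+\Xi)\rangle$ satisfies
\[
\mathcal J\big(-\pi(P\Omega)P\Omega\,\Xi_0\big)\le\Big(1+\frac1{\sinh^2((D+1)\alpha)}\Big)\min_{\Xi\in\mathcal S}\mathcal J(\Xi).
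\]
\end{lemma}

\noindent\textbf{Proof.}
Let $U_D$ be the Chebyshev polynomial of the second kind, and set
\[
\chi(\lambda)=\frac{U_D\big((\kappa+1-2\lambda)/(\kappa-1)\big)}{U_D(\cosh\alpha)},\qquad\pi(\lambda)=\frac{1-\chi(\lambda)}\lambda .
\]
Since $\chi(0)=1$, $\pi$ is a polynomial. Both sides of the claim are continuous in $\Omega$, so we may assume that the spectrum of $\Omega$ lies in $(1,\kappa)$.

Let $\Lambda$ be the restriction of $P\Omega$ to $\mathcal S$, and let $g=P\Omega\,\Xi_0$. The minimizer is $-\Lambda^{-1}g$, and the minimum is $\mathcal J_*=\mathcal J(0)-\langle g,\Lambda^{-1}g\rangle$. Schur complements of $\Omega-I$ and $\kappa I-\Omega$ give
\[
\mathcal J(0)-\|\Xi_0\|^2\ge\langle g,(\Lambda-I)^{-1}g\rangle,\qquad
\kappa\|\Xi_0\|^2-\mathcal J(0)\ge\langle g,(\kappa I-\Lambda)^{-1}g\rangle .
\]
Add $\kappa$ times the first inequality to the second, divide by $\kappa-1$, and subtract $\langle g,\Lambda^{-1}g\rangle$. The result is
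\begin{equation}\label{schur}
\mathcal J_*\ge\kappa\,\big\langle g,\big[\Lambda(\Lambda-I)(\kappa I-\Lambda)\big]^{-1}g\big\rangle .
\end{equation}
The vector $-\pi(\Lambda)g$ differs from the minimizer by $\chi(\Lambda)\Lambda^{-1}g$, so
\begin{equation}\label{excess}
\mathcal J(-\pi(\Lambda)g)-\mathcal J_*=\langle g,\chi(\Lambda)^2\Lambda^{-1}g\rangle .
\end{equation}
For $1<\lambda<\kappa$, write $(\kappa+1-2\lambda)/(\kappa-1)=\cos\theta$. Then
\[
\frac{(\lambda-1)(\kappa-\lambda)}\kappa=\frac{\sin^2\theta}{\sinh^2\alpha},\qquad
\chi(\lambda)=\frac{\sin((D+1)\theta)}{\sin\theta}\cdot\frac{\sinh\alpha}{\sinh((D+1)\alpha)} .
\]
Hence $\chi(\lambda)^2(\lambda-1)(\kappa-\lambda)/\kappa\le1/\sinh^2((D+1)\alpha)$. By the spectral theorem and (\ref{schur}), the excess (\ref{excess}) is at most $\mathcal J_*/\sinh^2((D+1)\alpha)$. \hfill$\square$

Now take any plant of size at most $n$. Choose block diagonal $K_0$ and $L_0$, depending only on the plant, such that $A-K_0C$ and $A-BL_0$ are stable. By the Youla parametrization \cite{zdg}, the transfer functions of strictly proper stabilizing controllers are exactly those of
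\begin{equation}\label{youla}
\hat x(t+1)=A\hat x(t)+Bu(t)+K_0\nu(t),\qquad\nu=y-C\hat x,\qquad u=-L_0\hat x+Z\nu,
\end{equation}
with $Z$ rational, stable and strictly proper. The maps between $Z$ and the controller are linear fractional with block lower triangular coefficients. So the controller is block lower triangular exactly when $Z$ is (see also \cite{qi,ll}).

The closed loop from $(w,v)$ to $(x,u)$ is $T_0+T_1ZT_2$, where $T_0$ is stable and rational, and
\[
T_1=\begin{bmatrix}I\\-L_0\end{bmatrix}(zI-A+BL_0)^{-1}B+\begin{bmatrix}0\\I\end{bmatrix},\qquad
T_2=C(zI-A+K_0C)^{-1}\begin{bmatrix}I&-K_0\end{bmatrix}+\begin{bmatrix}0&I\end{bmatrix}.
\]
For strictly causal block lower triangular $Z\in\mathcal H_2$, let $\Phi(Z)=\Gamma^{1/2}T_1ZT_2\Sigma_0^{1/2}$. The identities
\[
\begin{bmatrix}L_0&I\end{bmatrix}T_1=I,\qquad T_2\begin{bmatrix}K_0\\I\end{bmatrix}=I
\]
show that $Z$ is recovered from $\Phi(Z)$ by multiplying with constant matrices. The range $\mathcal S$ of $\Phi$ is therefore closed in $\mathcal H_2$.

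The projection $P$ onto $\mathcal S$ preserves rationality. To see this, stack the free entries of $zZ$ in a vector, as in \cite{rl}. Then $\Phi$ becomes multiplication by a stable rational matrix with full column rank on the unit circle. If $\Phi_i$ is its rational inner factor and $P_+$ takes the causal part, then $P=\Phi_iP_+\Phi_i^*$.

Put $\bar T=\Gamma^{1/2}T_0\Sigma_0^{1/2}$ and $\Xi_0=(I-P)\bar T$. Let $\Omega$ be right multiplication by $\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}$. Then $I\preceq\Omega\preceq\kappa I$, and the cost of (\ref{youla}) is $\mathcal J(P\bar T+\Phi(Z))$. Under the hypothesis of Theorem \ref{main}(ii), Lemma \ref{cheb} shows that the parameter $Z$ defined by
\begin{equation}\label{Zdef}
\Phi(Z)=-P\bar T-\pi(P\Omega)P\Omega\,\Xi_0
\end{equation}
has cost at most $\rho J^*(\Gamma,\Sigma)$.

In (\ref{Zdef}), only $\Omega$ depends on $\Sigma$, and it does so linearly. Let $\mu_0=1,\mu_1,\mu_2,\dots$ be the monomials of degree at most $D$ in the entries of $\Sigma$ on and above the diagonal. Expanding (\ref{Zdef}) gives
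\begin{equation}\label{expand}
Z=\sum_j\mu_j(\Sigma)\,Z_j(\Gamma),
\end{equation}
where each $Z_j(\Gamma)$ is rational, stable, strictly proper and block lower triangular.

\subsection{Finding the Estimator and the Regulator}
Take the estimator
\[
\xi_j(t+1)=\mu_j(\Sigma)\big(y(t)-s(t)\big),
\]
with one block for each monomial. Take the regulator
\begin{align*}
\zeta(t+1)&=A\hat x(t)+Bu(t), & \hat x&=\zeta+K_0\xi_0,\\
u&=-L_0\hat x+\sum_j\big(zZ_j(\Gamma)\big)\xi_j, & s&=C\hat x,
\end{align*}
with stable realizations of the causal filters $zZ_j(\Gamma)$. The estimator does not depend on $\Gamma$, and the regulator does not depend on $\Sigma$.

Since $\xi_j=\mu_j(\Sigma)z^{-1}\nu$, the interconnection is (\ref{youla}) with the parameter (\ref{expand}). It is internally stabilizing, because the closed loop is a cascade of stable systems with states $x-\hat x$, then $\xi$, then the filter states, and then $x$.

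The matrix $\Sigma$ has at most $n(2n+1)$ free entries, so there are at most $(n(2n+1)+1)^D\le(2n)^{2D}$ monomials. Each contributes at most $n$ signals. This proves Theorem \ref{main}(ii). \hfill$\square$

\section{Discussion}
The controller (\ref{gk}) has at most $2n$ states. By Corollary \ref{cor1}(a), no uncoupled choice of its gains can guarantee a ratio below $(\kappa+1)^2/(4\kappa)$ for all plants, and the same is true of any enlargement with $o(n^3)$ estimator states. The obstruction does not come from cross terms. In Lemma \ref{plant}, $\Gamma$ and $\Sigma$ are diagonal except for the weight on $u_1$ and the covariance of $v_2$, and only these two blocks vary.

A short exchange between the two designers does not help. A deterministic protocol with $c$ bits partitions the pairs $(\Gamma,\Sigma)$ into at most $2^c$ product sets. If a design of width $d$ is used on each set, then (\ref{factor}) holds with inner dimension $2^cd$. Theorem \ref{main}(i) then bounds $2^cd$ from below.

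Our upper bound uses a dynamic regulator. It can be made static by moving its states into the estimator, as registers loaded through $s$. The stacked $\Phi$ and $\bar T$ have McMillan degree $O(n^2)$, and each application of $P$ raises the degree of a stacked vector by $O(n^2)$. For fixed $D$, each $Z_j$ therefore has order $O(n^3)$, uniformly in $\Gamma$. So, with $D$ as in (\ref{order}), a separated design in the classical form of a filter and a static gain on its state needs $\Omega(n^{2D+1})$ states in the worst case, and $O(n^{2D+3})$ states suffice.

The results are worst-case statements about linear time-invariant designs. The plants in the lower bound have widely spread gains and weights, and we make no claim about typical plants. The order (\ref{order}) is for fixed $\kappa$ and $\rho$. When $\kappa$ grows with $n$, both parts of Theorem \ref{main} remain valid but need not match, and we do not know whether the exponent in Corollary \ref{cor1}(b) can be raised from order $n$ to order $n^2$.

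\begin{thebibliography}{99}
\bibitem{wit} H. S. Witsenhausen. Separation of estimation and control for discrete time systems. \emph{Proc. IEEE}, 59(11), 1971.
\bibitem{hochu} Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. \emph{IEEE Trans. Automat. Control}, 17(1), 1972.
\bibitem{shah} P. Shah and P. A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: a state-space solution for state-feedback. arXiv:1111.1498, 2011.
\bibitem{kashyap} M. Kashyap and L. Lessard. Explicit agent-level optimal cooperative controllers for dynamically decoupled systems with output feedback. arXiv:1906.09297, 2019.
\bibitem{gk} A. Gattami and O. Khorsand. On optimal distributed output-feedback control over acyclic graphs. arXiv:1204.3876, 2012.
\bibitem{ll} L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. \emph{IEEE Trans. Automat. Control}, 60(8), 2015.
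\bibitem{ln} L. Lessard and A. Nayyar. Structural results and explicit solution for two-player LQG systems on a finite time horizon. arXiv:1303.3256, 2013.
\bibitem{tp} T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. arXiv:1403.4330, 2014.
\bibitem{nl} A. Nayyar and L. Lessard. Optimal control for LQG systems on graphs, Part I: structural results. arXiv:1408.2551, 2014.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{hhl} A. W. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.}, 103, 2009.
\bibitem{bdw} H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. \emph{IEEE Conference on Computational Complexity}, 2001.
\bibitem{vww} S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.
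\bibitem{ms} A. Montanaro and C. Shao. Quantum communication complexity of linear regression. arXiv:2210.01601, 2022.
\bibitem{gv} G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math.}, 3, 1961.
\bibitem{kant} L. V. Kantorovich. Functional analysis and applied mathematics. \emph{Uspekhi Mat. Nauk}, 3(6), 1948.
\bibitem{zdg} K. Zhou, J. C. Doyle and K. Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{qi} X. Qi, M. V. Salapaka, P. G. Voulgaris and M. Khammash. Structured optimal and robust control with multiple criteria: a convex solution. \emph{IEEE Trans. Automat. Control}, 49(10), 2004.
\bibitem{rl} M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control}, 51(2), 2006.
\end{thebibliography}

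\end{document}
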